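# The Price of Shrinkage: A Sharp $N^{-J/2}$ Law for Monte Carlo Pricing with Estimated Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-Informed Shrinkage Estimation (NISE) shrinks a Monte Carlo (MC) estimate of $J$ prices toward a neural prediction. Its guarantees assume the exact payoff covariance, which in practice is estimated from non-Gaussian paths. We determine what can be guaranteed in that setting under Mahalanobis loss. First, no estimator dominates MC, for any dimension or budget, even over log-concave laws arbitrarily close to Gaussian. Second, the smallest worst-case excess risk compatible with a fixed gain is of exact order $N^{-J/2}$ for $J\ge3$, where $N$ is the number of paths. NISE with the same-sample covariance pays at least order $N^{-1}$. Third, we find the sharp constant for a family of James–Stein rules. It depends on the payoff law only through the standardized volume of the convex hull of its support. One sequence of estimators, which needs only four moments, attains this constant simultaneously at all regular payoff laws.

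## 1 Introduction

A neural pricing model is cheap to evaluate but can be wrong. MC is reliable but noisy. A hybrid should beat MC when the prediction is good and lose nothing when it is bad.

NISE (Anonymous, 2027) pursues this goal with a positive-part James–Stein rule. Given the exact covariance, it dominates MC for Gaussian errors and has excess risk $O(N^{-1/4})$ under a third-moment condition. Its main experiments, however, use estimated covariances. For Gaussian data this is no obstacle, because James & Stein (1961) proved dominance under the same loss with a completely unknown covariance. The central limit theorem suggests that their result should persist for other laws once $N$ is large.

It does not. Any gain near the prediction must be paid for at other payoff laws. The payment can, however, be spread over all arbitrage-free price vectors, while the gain is concentrated in a region of volume of order $N^{-J/2}$. Our **contributions** make both statements exact.

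- *A Conservation Law.* Averaged over a natural family of payoff laws, the excess risk of any estimator equals its mean squared distance from MC (Theorem 1).
- *No Dominance near Gaussianity.* MC is admissible on arbitrarily small neighborhoods of the Gaussian family (Corollary 1).
- *The Optimal Rate.* A fixed gain costs at least order $N^{-J/2}$. This order is attained uniformly over all predictions and all laws of bounded kurtosis (Theorems 1 and 2).
- *The Sharp Constant.* Our estimator learns from the paths how much shrinkage a given risk budget allows, and it matches the lower bound exactly (Theorem 2).

## 2 Related Work

**Exact dominance.** Brown (1966) extended Stein's phenomenon to general location families with a known error law. Fourdrinier et al. (2003) treated unknown covariance when the whole sample is jointly elliptical. That assumption excludes independent non-Gaussian paths.

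**Approximate dominance.** Fathi et al. (2022) bounded shrinkage risk for non-Gaussian vectors in high dimension. Muandet et al. (2016) and Utpala & Sriperumbudur (2022) proved nonparametric oracle inequalities with polynomial remainders. These works use a fixed quadratic loss and do not identify the smallest possible excess risk.

**Doing well at a point.** Hodges & Lehmann (1952) and Bickel (1983) studied how much worst-case risk must be given up to gain near a guess. In the Gaussian model with $J\ge3$, a substantial gain is free. We compute its cost when both the covariance and the shape of the law are unknown.

## 3 Problem Setup and Preliminaries

The discounted payoffs $Y_1,\dots,Y_N\in\mathbb R^J$ are i.i.d. with law $P$, mean $\theta_P$ and covariance $\Sigma_P\succ0$. Write $\|x\|_P^2=x^\top\Sigma_P^{-1}x$, and $|x|$ for the Euclidean norm. A law is *standardized* if it has mean zero and identity covariance. Let
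$$\gamma_4(P)=\mathbb E\|Y-\theta_P\|_P^4,\qquad \mathcal P_\Gamma=\{P:\gamma_4(P)\le\Gamma\}.$$
Gaussian laws have $\gamma_4=J(J+2)$.

**Estimators and risk.** The MC estimate is the sample mean $\hat\theta$, and $\hat P$ is the empirical law. The prediction $\tilde\theta$ is a fixed vector. An estimator $\delta$ is any measurable function of the payoffs and of $\tilde\theta$. All paths count toward $N$, including any pilot paths. MC has Mahalanobis risk $J$, so the excess risk is
$$\Delta_N(\delta;P)=\mathbb E_P\big[N\|\delta-\theta_P\|_P^2\big]-J.$$

**Arbitrage-free prices.** Let $K_P$ be the closed convex hull of the support of $P$. Its interior consists of the price vectors that admit no static arbitrage among the $J$ contracts and cash. Define its standardized volume
$$V(P)=\operatorname{vol}(K_P)/\sqrt{\det\Sigma_P}\in(0,\infty].$$

If $P$ has compact support, consider the exponential tilts proportional to $e^{t\cdot y}P(dy)$. The map from $t$ to the tilted mean is a diffeomorphism from $\mathbb R^J$ onto $\operatorname{int}K_P$, and its Jacobian matrix is the tilted covariance (Brown, 1986, Chapter 3). Write $P_\vartheta$ for the tilt with mean $\vartheta$.

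Call $P$ *regular* if it has compact support, $P(\partial K_P)=0$, and $\sup_\vartheta\gamma_4(P_\vartheta)<\infty$. Every compactly supported log-concave law is regular. Indeed, its tilts are log-concave, and $\gamma_4$ is bounded on log-concave laws by a constant depending only on $J$ (Borell, 1974).

**Local rules.** Put
$$z=\sqrt N\,\Sigma_P^{-1/2}(\hat\theta-\tilde\theta),\qquad U=\sqrt N\,\Sigma_P^{-1/2}(\delta_N-\hat\theta).$$
A sequence $\delta_N$ has *local rule* $h$ at $P$ if $U-h(z)\to0$ in probability when $\tilde\theta=\theta_P$. For $J\ge3$ and $\kappa\ge0$, define
$$h_\kappa(z)=-\min\Big\{1,\ \frac{J-2}{|z|^2+\kappa|z|^J}\Big\}\,z. \tag{1}$$
NISE has local rule $h_0$. A positive $\kappa$ discounts a discrepant prediction faster. Each $h_\kappa$ satisfies $\operatorname{div}h_\kappa\le-|h_\kappa|^2$ almost everywhere, so it strictly dominates MC in the Gaussian model with known covariance. With $\sigma_J$ the area of the unit sphere, the divergence theorem gives
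$$-\int\operatorname{div}h_\kappa=(J-2)\sigma_J/\kappa. \tag{2}$$

## 4 Hull-Calibrated Shrinkage Estimation

### 4.1 The estimator

Let $J\ge3$ and fix $\eta>0$. We aim for worst-case excess risk $\eta N^{-J/2}$. The construction uses an integer $L\ge J$ and parameters $\varepsilon>0$ and $\ell,R\ge1$. Appendix B.3 chooses them as functions of $N$, $J$ and $\eta$ alone. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**A soft convex hull.** For a law $Q$ and $\alpha,\beta>0$, define the regularized Cramér transform
$$I_Q(x)=\sup_T\Big\{T\cdot x-\frac\alpha2T^\top\Sigma_QT-\log\int e^{T\cdot y-\frac\beta2\|y-\theta_Q\|_Q^2}\,Q(dy)\Big\}. \tag{3}$$
Let $\operatorname{avg}$ denote the uniform average over $(\log\alpha,\log\beta)\in[-2\ell,-\ell]^2$. Set
$$w_Q(x)=\operatorname{avg}\chi\big(I_Q(x)/L\big),\qquad m(Q)=\frac{\int w_Q}{\sqrt{\det\Sigma_Q}},\qquad \kappa_Q=\frac{2(J-2)\sigma_J}{\eta\,m(Q)}.$$
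The function $w_Q$ is a smooth substitute for the indicator of $K_Q$, and $m(Q)$ is a substitute for $V(Q)$.

**The shrinkage field.** Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $A=JL+1$. For standardized $Q$, define
$$
\begin{aligned}
q(z)&=\frac{|z|^2+\kappa_Q|z|^J}{J-2},\qquad
\varrho(z)=-\frac{\chi'(|z|/R)}{R\sigma_J|z|^{J-1}},\\
\Phi(r)&=\Big(1-\frac1{2\sqrt r}+\frac{Ar}{\sqrt N}\Big)\chi\Big(\frac{Ar}{\sqrt N}\Big),\\
M(z,Q)&=-N^{-J/2}z\int_0^\infty(1+s)^{J-1}w_Q\big(\theta_Q+sz/\sqrt N\big)\,ds.
\end{aligned}\tag{4}
$$
Here $\varrho$ is a smooth probability density supported on $R\le|z|\le2R$. The field is $H=H^{\rm in}+H^{\rm out}+H^{\rm res}$, where
$$H^{\rm in}=-\frac{\chi(|z|/R)\,z}{(1+q^L)^{1/L}},\qquad H^{\rm out}=\frac\eta2\,\varrho*M,\qquad H^{\rm res}=-\varepsilon\,\frac{\Phi(\langle z\rangle)}{\langle z\rangle^J}\,z.$$
The inner field approximates (1). The outer field spreads its cost over the convex hull. The small reserve field absorbs approximation errors.

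For a general law $Q$ with standardization $Q^\circ$, put $H(z,Q)=\Sigma_Q^{1/2}H(\Sigma_Q^{-1/2}z,Q^\circ)$. The formula for $M$ in (4) remains valid under this extension.

> **Algorithm 1: Hull-calibrated shrinkage**
>
> 1. Simulate $N$ paths. If their covariance is singular, return $\hat\theta$.
> 2. Compute the outlier gate $G=\chi\big(\gamma_4(\hat P)/N^{3/5}\big)$.
> 3. Return $\delta_N=\hat\theta+N^{-1/2}\,G\,H\big(\sqrt N(\hat\theta-\tilde\theta),\hat P\big)$.

### 4.2 No dominance near Gaussianity

The following results apply to arbitrary estimators. They are proved in Appendix B.2.

**Theorem 1.** *Let $P$ be regular and $J,N\ge1$. For every prediction and every estimator $\delta$,*
$$\int_{K_P}\Delta_N(\delta;P_\vartheta)\,d\vartheta=\int_{K_P}\mathbb E_{P_\vartheta}\big[N\|\delta-\hat\theta\|_{P_\vartheta}^2\big]\,d\vartheta. \tag{5}$$
*Moreover, there is $c_P>0$, depending only on $P$, such that $\Delta_N(\delta;P)\le-g<0$ implies*
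$$\sup_\vartheta\Delta_N(\delta;P_\vartheta)\ge c_P\,g^2N^{-J/2}. \tag{6}$$

**Corollary 1.** *Fix a prediction.*

*(a) Let $\epsilon>0$. If $\Delta_N(\delta;P)\le0$ for every log-concave $P$ within total variation distance $\epsilon$ of some Gaussian law, then $\delta=\hat\theta$ Lebesgue almost everywhere.*

*(b) Let $\Gamma>J(J+2)$. If $\Delta_N(\delta;P)\le0$ on $\mathcal P_\Gamma$, then $\delta=\hat\theta$ at every sample.*

*(c) Let $J\ge3$ and let $P$ be regular. Then NISE with the same-sample covariance satisfies*
$$\liminf_N N\sup_\vartheta\Delta_N(\hat\theta_{\rm NISE};P_\vartheta)>0.$$

### 4.3 The sharp price of shrinkage

Our main result shows that the rate in (6) is attained and identifies the constant. Its proof is in Appendix B.3.

**Theorem 2.** *Let $J\ge3$ and $\eta>0$. Define*
$$\kappa^*(P)=\frac{2(J-2)\sigma_J}{\eta\,V(P)},$$
*with $\kappa^*(P)=0$ when $V(P)=\infty$.*

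*(a) The parameters of Algorithm 1 can be chosen so that, for every $\Gamma<\infty$,*
$$\limsup_{N\to\infty}\ N^{J/2}\sup_{P\in\mathcal P_\Gamma}\ \sup_{\tilde\theta}\ \Delta_N(\delta_N;P)\le\eta, \tag{7}$$
*and, for every $P$ with finite fourth moment,*
$$\sup_{\tilde\theta}\ \mathbb E_P\big|U-h_{\kappa^*(P)}(z)\big|^2\to0. \tag{8}$$

*(b) Suppose that any sequence of estimators has local rule $h$ at a regular law $P$, where $h$ is bounded and Lipschitz with $\operatorname{div}h\le0$. Then, for the prediction $\tilde\theta=\theta_P$,*
$$\liminf_{N\to\infty}\ N^{J/2}\sup_\vartheta\Delta_N(\delta_N;P_\vartheta)\ge\frac2{V(P)}\int(-\operatorname{div}h). \tag{9}$$

*Consequently, the local rule $h_\kappa$ is attainable at a regular $P$ under the constraint (7) if and only if $\kappa\ge\kappa^*(P)$.*

Equivalently, the least worst-case excess risk at which $h_\kappa$, $\kappa>0$, can be used at a regular $P$ is
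$$\big(1+o(1)\big)\,\frac{2(J-2)\sigma_J}{\kappa}\cdot\frac{\sqrt{\det\Sigma_P}}{\operatorname{vol}(K_P)}\cdot N^{-J/2}.$$

- **(i) Prediction accuracy.** Put $\mu=\sqrt N\Sigma_P^{-1/2}(\theta_P-\tilde\theta)$ and $h=h_{\kappa^*(P)}$, and let $Z$ be standard normal. By (8), the central limit theorem and Stein's identity,
$$\Delta_N=\mathbb E\big[(2\operatorname{div}h+|h|^2)(\mu+Z)\big]+o(1)\le-\mathbb E|h(\mu+Z)|^2+o(1),$$
uniformly in the prediction. Accurate predictions therefore give a gain of constant order.
- **(ii) Risk budget.** A simplex spanned by $J+1$ independent payoffs lies in $K_P$ and has mean squared volume $(J+1)\det\Sigma_P/J!$. Hence $V(P)\ge\sqrt{(J+1)/J!}$ for every $P$. A large fixed $\eta$ thus brings the limiting risk arbitrarily close to that of Gaussian, known-covariance NISE at every law with four moments.

## 5 Examples

### 5.1 Uniform payoffs

The uniform law on a box is regular and has $V=12^{J/2}$. The price of $h_\kappa$ there is asymptotic to $2(J-2)\sigma_J\kappa^{-1}(12N)^{-J/2}$. By (2) and (9), the unmodified rule $h_0$ cannot be obtained there at any price of order $N^{-J/2}$.

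### 5.2 Basket calls under geometric Brownian motion

A nondegenerate vector of basket call payoffs has finite fourth moment and unbounded support. Thus $V=\infty$ and $\kappa^*=0$. For every $\eta>0$, Algorithm 1 recovers the full limiting gain of NISE at such a law while satisfying (7) over all laws of bounded kurtosis.

## 6 Conclusion

When the covariance is learned from non-Gaussian paths, dominance over MC in Mahalanobis risk is impossible. The unavoidable excess risk is of order $N^{-J/2}$, and its constant is governed by the volume of the arbitrage-free price set.

Theorem 1 holds at every budget. Theorem 2 is asymptotic for fixed $J$, and we make no claim about the budget at which it becomes accurate or about the computational cost of Algorithm 1. The case in which $J$ grows with $N$ remains open.

## 7 AI Disclosure

The results, proofs and text of this paper were produced by an AI system.

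## A Discussions on Relevant References

**Anonymous (2027).** The $O(N^{-1/4})$ bound there has explicit constants and needs three moments and the exact covariance. Our upper bound concerns a modified estimator, needs four moments, and uses only the sample. Lemma 4 below refines the leave-one-out expansion used there.

**Olkin & Sobel (1979); Diaconis & Ylvisaker (1979).** The first paper proves that multinomial frequencies are admissible under inverse-covariance loss. The second integrates exponential-family likelihoods by parts. Identity (5) uses these classical ideas. Our additions are its application to uniformly near-Gaussian families, the resulting rate and constant, and the matching estimator.

**Brown (1979); Stein (1981); Bogovskii (1979).** The reduction of risk comparisons to differential inequalities follows Brown and Stein. The outer branch of (1) is $\nabla\log(\kappa+|z|^{2-J})$, which belongs to Stein's superharmonic class. The ray integral in (4) is modeled on Bogovskii's solution of the divergence equation. Here its weight must be learned from the paths, and Lemma 1(c) controls the cost of learning it.

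## B Main Theoretical Results

**Notation.** By an affine change of coordinates, under which Algorithm 1 is equivariant, we take $P$ standardized. Then $z=\mu+\zeta$, where $\zeta=\sqrt N\hat\theta$ and $\mu=-\sqrt N\tilde\theta$.

In B.1, the parameters $L,\varepsilon,\ell,R$ are fixed. The symbols $C,c,O,o$ may depend on them and on $J,\eta$. They are uniform in the prediction and in $P\in\mathcal P_L$, and limits are as $N\to\infty$. A constant $C_L$ depends only on $J,\eta,L$, and $C_{L,\ell}$ may also depend on $\ell$.

Define the envelopes
$$b(z)=\min(\langle z\rangle,\sqrt N)^{1-J},\qquad \omega(z)=\langle z\rangle^{-J-1/2}+N^{-1/2}b(z).$$
For $J\ge3$ they satisfy
$$\omega\ge N^{-J/2},\qquad b^2\le\omega,\qquad \frac{b(z)}{\sqrt N\langle z\rangle}\le N^{-1/4}\omega(z),\qquad \omega(z)\le C\langle z-z'\rangle^{J+1}\omega(z'). \tag{10}$$
For the third bound, treat $\langle z\rangle\le N^{1/4}$ and $\langle z\rangle>N^{1/4}$ separately.

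We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If the $X_n$ are independent and centered, with $\|X_n\|\le a$ and $\sum\mathbb E\|X_n\|^2\le v$, then
$$\Pr\Big(\Big\|\sum X_n\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

### B.1 Supporting Lemmas

**Lemma 1 (The soft hull).**

*(a) For standardized $Q$, the function $w_Q$ equals $1$ on $|x|\le e^{-\ell}$ and vanishes on $|x|\ge C_{L,\ell}$.*

*(b) There are a Hilbert-valued map $\xi$ with $\|\xi(y)\|\le C\langle y\rangle^2$ and a radius $r_0>0$ with the following property. Write $\Xi(Q)=\int\xi\,dQ$. On the ball $\|\Xi-\Xi(P)\|\le r_0$, the quantities $\theta_Q$, $\Sigma_Q^{\pm1}$ and $w_Q(x)$ are functions of $(x,\Xi)$ with bounded continuous derivatives up to order two. The bounds are uniform over standardized $P$.*

*(c) Let $D_u$ be the derivative at $\Xi(P)$ in the direction $\int(u\cdot y)\xi(y)P(dy)$. For $P\in\mathcal P_L$, $|u|=1$ and $\rho\ge0$,*
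$$-(D_uw)(\rho u)\le\frac{C_L}{\ell}\,\mathbf 1\{\rho\le C_L\}.$$

*(d) For fixed $P$, we have $m(P)\to V(P)$ as $L\to\infty$ with $\ell\ge L$.*

*Proof.* Let $T$ be the maximizer in (3) at $P$. Let $P'$ be the law proportional to $e^{T\cdot y-\beta|y|^2/2}P(dy)$, with mean $\theta'$. The first-order condition gives
$$x=\alpha T+\theta',\qquad I_P(x)=\mathrm{KL}(P'\|P)+A_1+A_2, \tag{11}$$
where $A_1=\alpha|T|^2/2$ and $A_2=\beta\,\mathbb E_{P'}|Y|^2/2$. By the envelope theorem,
$$\frac{\partial I}{\partial\log\alpha}=-A_1,\qquad \frac{\partial I}{\partial\log\beta}=A_2. \tag{12}$$

(a) The logarithm in (3) lies between $-\beta J/2$ and $|T|^2/(2\beta)$. Hence
$$\frac{|x|^2}{2(\alpha+1/\beta)}\le I_Q(x)\le\frac{|x|^2}{2\alpha}+\frac J2.$$
Both claims follow because $L\ge J$.

(b) By these bounds and (11), only $x$ and $T$ in fixed balls matter. Take
$$\xi(y)=\Big(y,\ yy^\top,\ (T,B)\mapsto e^{T\cdot y-y^\top By/2}\Big).$$
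Restrict the last component to a sufficiently large bounded smooth domain on whose closure $B\succ0$. View it in a Sobolev Hilbert space that embeds in $C^4$. Its norm is bounded uniformly in $y$.

The objective in (3) is an explicit smooth function of $(x,T,\theta_Q,\Sigma_Q)$, minus the logarithm of the last component of $\Xi$ evaluated at $(T+\beta\Sigma_Q^{-1}\theta_Q,\ \beta\Sigma_Q^{-1})$. By Jensen's inequality, that component is uniformly bounded below at $\Xi(P)$. The Hessian of the objective in $T$ is at most $-\alpha I_J$ at $\Xi(P)$, so it is at most $-\alpha I_J/2$ on a ball of fixed radius. The implicit function theorem gives the claim, uniformly over the compact range of $(\alpha,\beta)$.

(c) We have $D_u\theta=u$ and $D_u\Sigma=B_u:=\mathbb E[(u\cdot Y)YY^\top]$, with $\|B_u\|_{\rm op}\le L$. The envelope theorem gives
$$D_uI(x)=-(1+\beta)\,u\cdot\theta'-\frac\alpha2T^\top B_uT-\frac\beta2\mathbb E_{P'}[Y^\top B_uY].$$
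Take $x=\rho u$. By (11) and the inequality $2\alpha|T|\le2\alpha+A_1$,
$$D_uI(\rho u)\le-\rho+2\alpha+(L+1)(A_1+A_2).$$
Now $-D_uw=\operatorname{avg}\big[L^{-1}|\chi'(I/L)|\,D_uI\big]$. Where $\chi'\ne0$, we have $A_1+A_2\le I\le2L$. The average is therefore nonpositive for $\rho\ge2+2L(L+1)$.

For the remaining $\rho$, (12) shows that $L^{-1}|\chi'(I/L)|A_1$ is the derivative of $\chi(I/L)$ in $\log\alpha$. Its average is thus at most $1/\ell$. The same bound holds for $A_2$, by integrating in $\log\beta$. Finally, the term $2\alpha$ contributes at most $C_Le^{-\ell}$.

(d) Let $x\in\operatorname{int}K_P$. By compactness of the sphere, there are $a,p>0$ such that
$$P\big(u\cdot(Y-x)>0,\ |Y|<a\big)\ge p\quad\text{for all unit }u.$$
Thus $I_P(x)\le a^2/2-\log p$ for all $\alpha,\beta\le1$, and $w_P(x)=1$ eventually. Fatou's lemma gives $\liminf m(P)\ge V(P)$.

Conversely, (11) gives $I_P(x)\ge\operatorname{dist}(x,K_P)^2/(2\alpha)$. So $w_P$ vanishes beyond distance $2\sqrt{Le^{-\ell}}$ from $K_P$. If $V(P)<\infty$, then $K_P$ is compact, and $\limsup m(P)\le V(P)$ follows. ∎

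For a field $F(z,Q)$, define at $Q=P$
$$\mathcal DF=\operatorname{div}_zF+N^{-1/2}\sum_{i=1}^JD_{e_i}F_i.$$
The second term measures the effect of using the same paths for the mean and for the shape of the law.

**Lemma 2 (The outer kernel).** *Let $b_0(z)=\min(|z|,\sqrt N)^{1-J}$. On the ball of Lemma 1(b), for $z\neq0$ and $j+k\le2$,*
$$\|\partial_\Xi^j\nabla_z^kM\|\le C_{L,\ell}\,|z|^{-k}b_0(z).$$
*The distributional divergence of $M$ is a point mass $-\int w_Q$ at the origin plus a function. That function and its first $\Xi$-derivative are $O(N^{-1/2}b_0)$. For $P\in\mathcal P_L$ and $z\ne0$,*
$$\mathcal DM(z)\le N^{-J/2}+\frac{C_L}\ell N^{-1/2}b_0(z). \tag{13}$$

*Proof.* With $u=z/|z|$, a change of variables gives
$$M=-u\int_0^\infty\big(N^{-1/2}+\rho/|z|\big)^{J-1}w_Q(\theta_Q+\rho u)\,d\rho.$$
The derivative bounds follow from Lemma 1(a,b). The inward flux through a shrinking sphere around the origin tends to $\int w_Q$, which identifies the point mass.

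Put $x=z/\sqrt N$ and $f(s)=w_Q(\theta_Q+sx)$. For $z\ne0$, integration by parts gives
$$\operatorname{div}M=-N^{-J/2}\int_0^\infty(1+s)^{J-1}(Jf+sf')\,ds=-(J-1)N^{-J/2}\int_0^\infty(1+s)^{J-2}f\,ds.$$
The same change of variables bounds this expression and its $\Xi$-derivative by $CN^{-1/2}b_0$.

At $P$, since $D_x\theta=x$,
$$N^{-1/2}\sum_iD_{e_i}M_i=-N^{-J/2}\int_0^\infty(1+s)^{J-1}\big(f'(s)+(D_xw)(sx)\big)\,ds.$$
Add this to the first expression for the divergence. The terms in $f$ combine into the derivative of $(1+s)^Jf(s)$, so
$$\mathcal DM=N^{-J/2}w_P(0)-N^{-1/2}\int_0^\infty\big(N^{-1/2}+\rho/|z|\big)^{J-1}(D_uw)(\rho u)\,d\rho.$$
Lemma 1(c) gives (13). ∎

**Lemma 3 (A pointwise risk inequality).** *On the ball of Lemma 1(b), for large $N$ and $j+k\le2$,*
$$\|\partial_\Xi^j\nabla_z^kH\|\le C\langle z\rangle^{-k}b,\qquad |\operatorname{div}H|+\|\partial_\Xi\operatorname{div}H\|\le C\omega. \tag{14}$$
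*Fix $L$ and $\varepsilon\le1/360$. If $\ell$, then $R$, and then $N$ are taken sufficiently large, then for all $z$ and all standardized $P\in\mathcal P_L$,*
$$2\mathcal DH+|H|^2\le(\eta+C_L\varepsilon)N^{-J/2}-\frac\varepsilon{10}\,\omega. \tag{15}$$

*Proof. Inner field.* This field is $C^2$ with compact support. By Lemma 1(a,b), $\kappa_Q$ and its first two derivatives are bounded, after decreasing $r_0$ if necessary. So $H^{\rm in}$ satisfies (14), and $\mathcal DH^{\rm in}=\operatorname{div}H^{\rm in}+o(\omega)$.

Let $\phi=(1+q^L)^{-1/L}\le1/q$ and $h=-\phi z$. Since $z\cdot\nabla q=Jq-|z|^2\ge0$,
$$-\operatorname{div}h=\phi\Big(J-\frac{q^L}{1+q^L}\cdot\frac{Jq-|z|^2}q\Big)\ge\frac{\phi|z|^2}q\ge|h|^2.$$
Also $|h|\le|z|/q\le\eta\,m(P)|z|^{1-J}/(2\sigma_J)$. Differentiating the cutoff gives
$$2\mathcal DH^{\rm in}\le-2|H^{\rm in}|^2+\eta\,m(P)\varrho+o(\omega). \tag{16}$$

*Outer field.* Lemma 2 gives (14) for $H^{\rm out}$, by placing the $z$-derivatives on $\varrho$ for bounded $z$ and on $M$ otherwise. By scaling,
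$$\varrho*b_0\le C_L\min(R+|z|,\sqrt N)^{1-J}\le C_L\,b.$$

The density $\varrho$ depends on $Q$ through standardization. Its derivative $D_{e_i}\varrho$ has compact support and integral zero. Hence $(D_{e_i}\varrho)*M=O(b/\langle z\rangle)$, which contributes $o(\omega)$ to $\mathcal DH^{\rm out}$ by (10). Lemma 2 now yields
$$2\mathcal DH^{\rm out}\le-\eta\,m(P)\varrho+\eta N^{-J/2}+\frac{C_L}\ell\,\omega+o(\omega). \tag{17}$$
For $N\ge R^2$, the convolution bound and $J\ge3$ also give
$$|H^{\rm out}|\le C_{L,\ell}R^{1-J},\qquad |H^{\rm out}|^2\le C_{L,\ell}R^{-1/2}\omega. \tag{18}$$

*Reserve field.* With $r=(1+\|z\|_Q^2)^{1/2}$,
$$-\operatorname{div}H^{\rm res}=\varepsilon r^{-J-2}\big(J\Phi+(r^2-1)\,r\Phi'\big).$$
Direct differentiation gives (14).

Take $Q=P$, and suppose first that $Ar\le\sqrt N$. Then $0\le r\Phi'\le J\Phi\le2J$, so
$$-\operatorname{div}H^{\rm res}\ge\varepsilon r^{1-J}\Phi'=\varepsilon\big(\tfrac14r^{-J-1/2}+AN^{-1/2}r^{1-J}\big).$$
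For unit $u$ we have $|D_ur|\le Lr/2$. Hence $|\sum_iD_{e_i}H_i^{\rm res}|\le\varepsilon JLr^{1-J}$. Since $A=JL+1$, it follows that $\mathcal DH^{\rm res}\le-\varepsilon\omega/4$.

If $Ar>\sqrt N$, both $\omega$ and $|\mathcal DH^{\rm res}|/\varepsilon$ are at most $C_LN^{-J/2}$. Thus, for all $z$,
$$2\mathcal DH^{\rm res}\le-\frac\varepsilon2\,\omega+C_L\varepsilon N^{-J/2},\qquad |H^{\rm res}|\le3\varepsilon b. \tag{19}$$

*Combination.* Use $|H|^2\le2|H^{\rm in}|^2+4|H^{\rm out}|^2+4|H^{\rm res}|^2$ together with (16)–(19). The terms in $\varrho$ and $|H^{\rm in}|^2$ cancel, leaving
$$(\eta+C_L\varepsilon)N^{-J/2}+\Big(-\frac\varepsilon2+36\varepsilon^2+\frac{C_L}\ell+C_{L,\ell}R^{-1/2}+o(1)\Big)\omega.$$
With the stated order of choices, each of the last four terms in the parentheses is at most $\varepsilon/10$. ∎

**Lemma 4 (From the pointwise inequality to risk).** *With parameters as in Lemma 3 and $N$ sufficiently large, Algorithm 1 satisfies*
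$$\Delta_N\le(\eta+C_L\varepsilon)N^{-J/2}$$
*for all $P\in\mathcal P_L$ and all predictions. Moreover, $\mathbb E|U-H(z,P)|^2\to0$ uniformly.*

*Proof.* Here $U=G\,H(z,\hat P)$. By exchangeability,
$$\Delta_N=\mathbb E\big[2\sqrt N\,Y_1\cdot U+|U|^2\big]. \tag{20}$$
Let $S=\Sigma_{\hat P}$. Equivariance and (14) give $|U|^2\le C\operatorname{tr}S$, so $\mathbb E|U|^4\le C$.

*Step 1: An open gate excludes outliers.* Call $Y_n$ large if $|Y_n|>N^{1/4}$. The expected number of large observations is at most $L$. By Bernstein's inequality, outside an event of probability $Ce^{-cN^{1/10}}$, there are at most $N^{1/10}$ large observations, and the others satisfy $\sum|Y_n|^2\le2JN$.

If also $G>0$, then $|Y_n-\hat\theta|^2\le\sqrt2N^{4/5}\operatorname{tr}S$ for every $n$. Split the identity $\sum(Y_n-\hat\theta)=0$, and the sum defining $S$, into large and other observations. This gives
$$|\hat\theta|\le C+CN^{-1/2}\sqrt{\operatorname{tr}S},\qquad \operatorname{tr}S\le4J+2|\hat\theta|^2+\sqrt2N^{-1/10}\operatorname{tr}S.$$
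For large $N$ it follows that $\operatorname{tr}S\le C$, and hence that $\max_n|Y_n|\le\tau:=C_0N^{2/5}$ for a constant $C_0$.

*Step 2: Localization.* Use a subscript $0$ for statistics computed with $Y_1$ replaced by zero. Define
$$\mathcal A=\{|Y_1|\le\tau\},\qquad \mathcal B=\Big\{\max_{n\ge2}|Y_n|\le\tau,\ \ \|\Xi(\hat P_0)-\Xi(P)\|\le N^{-1/10}\Big\}.$$
The variables $\xi(Y_n)\mathbf 1\{|Y_n|\le\tau\}$ have norm $O(N^{4/5})$, bounded second moment, and mean $\Xi(P)+O(N^{-4/5})$. Bernstein's inequality and Step 1 give
$$\Pr\big(G>0,\ (\mathcal A\cap\mathcal B)^c\big)\le Ce^{-cN^{1/10}},\qquad \Pr(\mathcal A\cap\mathcal B)\to1.$$
By Cauchy–Schwarz, restricting (20) to $\mathcal A\cap\mathcal B$ changes it by $o(N^{-J/2})$.

On $\mathcal B$, the vector $z_0-\mu$ is a normalized sum of truncated observations. Bernstein's inequality therefore bounds every moment of $\mathbf 1_{\mathcal B}|z_0-\mu|$. Put $X=\min\{1,\gamma_4(\hat P_0)/N^{3/5}\}$, so that $\mathbb E[\mathbf 1_{\mathcal B}X]=O(N^{-3/5})$. By (10) and Cauchy–Schwarz,
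$$c\,\omega(\mu)\le\mathbb E[\mathbf 1_{\mathcal B}\,\omega(z_0)]\le C\omega(\mu),\qquad \mathbb E[\mathbf 1_{\mathcal B}X\omega(z_0)]=o(\omega(\mu)). \tag{21}$$

*Step 3: Freezing the gate.* On $\mathcal A\cap\mathcal B$, restoring $Y_1$ changes the empirical mean and covariance by $O(\langle Y_1\rangle^2/N)=o(1)$. Hence
$$|\gamma_4(\hat P)-\gamma_4(\hat P_0)|\le\frac CN\big(\gamma_4(\hat P_0)\langle Y_1\rangle^2+\langle Y_1\rangle^4\big).$$
This implies
$$|G-G_0|\le C\big(X\langle Y_1\rangle^2/N+\langle Y_1\rangle^4/N^{8/5}\big).$$
Indeed, if $\gamma_4(\hat P_0)\le4N^{3/5}$, this is the Lipschitz bound for $\chi$. Otherwise both gates vanish unless $\langle Y_1\rangle^4\ge cN^{8/5}$.

We have $\mathbb E[\mathbf 1_{\mathcal A}\langle Y_1\rangle^5]\le CN^{2/5}$. So replacing $G$ by $G_0$ in the cross term of (20) costs at most
$$C\,\mathbb E\big[\mathbf 1_{\mathcal B}\,b(z_0)(XN^{-1/2}+N^{-7/10})\big]=o(\omega(\mu)).$$

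*Step 4: Expansion in $Y_1$.* On $\mathcal A\cap\mathcal B$, expand around $(z_0,\Xi(\hat P_0))$ using (14):
$$H(z,\hat P)=H_0+\frac{\nabla_zH_0\,Y_1}{\sqrt N}+\frac{\partial_\Xi H_0[\xi(Y_1)-\xi(0)]}N+O\Big(b(z_0)\Big[\frac{|Y_1|^2}{N\langle z_0\rangle^2}+\frac{\langle Y_1\rangle^4}{N^2}\Big]\Big).$$
The fourth-moment bound gives
$$\mathbb E[\mathbf 1_{\mathcal A}Y_1]=O(N^{-6/5}),\qquad \mathbb E[\mathbf 1_{\mathcal A}Y_1Y_1^\top]=I_J+O(N^{-4/5}),$$
$$\mathbb E\big[\mathbf 1_{\mathcal A}Y_{1,i}\big(\xi(Y_1)-\xi(0)\big)\big]=\mathbb E[Y_{1,i}\,\xi(Y_1)]+O(N^{-2/5}).$$
Take the inner product of the expansion with $\sqrt N\,\mathbf 1_{\mathcal A}Y_1$ and integrate over $Y_1$. By (10), all the remainders are $o(\omega(z_0))$. By (14), replacing $\Xi(\hat P_0)$ by $\Xi(P)$ in the two main terms costs $O(N^{-1/10}\omega(z_0))$. Therefore, on $\mathcal B$,
$$\sqrt N\,\mathbb E\big[\mathbf 1_{\mathcal A}Y_1\cdot H(z,\hat P)\mid Y_2,\dots,Y_N\big]=\mathcal DH(z_0)+o(\omega(z_0)).$$

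Next, $1-G_0\le X$ and $|\mathcal DH|\le C\omega$. Also $|U|^2\le|H(z_0,P)|^2+o(b(z_0)^2)$ on $\mathcal A\cap\mathcal B$. Combining these facts with (15) and (21),
$$
\begin{aligned}
\Delta_N&\le\mathbb E\big[\mathbf 1_{\mathcal B}\,(2\mathcal DH+|H|^2)(z_0,P)\big]+o(\omega(\mu))\\
&\le(\eta+C_L\varepsilon)N^{-J/2}-\big(c-o(1)\big)\omega(\mu).
\end{aligned}
$$
This proves the first claim.

With probability tending to one, $\mathcal A\cap\mathcal B$ occurs and $G=1$. On that event $|U-H(z,P)|\le CN^{-1/10}$. Since $H(\cdot,P)$ is bounded and $\mathbb E|U|^4\le C$, the second claim follows. ∎

### B.2 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\Lambda(t)=\log\mathbb E_Pe^{t\cdot Y}$. The likelihood ratio of the sample under $P_\vartheta$, relative to $P$, is
$$\mathcal L(\vartheta)=\exp\{N(t\cdot\hat\theta-\Lambda(t))\},\qquad \vartheta=\nabla\Lambda(t).$$
It satisfies $\nabla_\vartheta\mathcal L=N\Sigma_{P_\vartheta}^{-1}(\hat\theta-\vartheta)\mathcal L$.

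Almost surely $\hat\theta\in\operatorname{int}K_P$. Fix such a sample. By compactness there is $c>0$ with $P(u\cdot(Y-\hat\theta)>c)\ge c$ for all unit $u$. Hence $\mathcal L\le Ce^{-c|t|}$, and $\mathcal L$ tends to zero at $\partial K_P$.

The gradient of $\mathcal L$ is integrable, because $d\vartheta=\det\Sigma_{P_\vartheta}\,dt$ and the adjugate of $\Sigma_{P_\vartheta}$ is bounded. Integration along coordinate lines therefore gives $\int\nabla_\vartheta\mathcal L\,d\vartheta=0$. Now
$$N\|\delta-\vartheta\|_{P_\vartheta}^2\mathcal L=N\|\hat\theta-\vartheta\|_{P_\vartheta}^2\mathcal L+2(\delta-\hat\theta)\cdot\nabla_\vartheta\mathcal L+N\|\delta-\hat\theta\|_{P_\vartheta}^2\mathcal L.$$
Integrating in $\vartheta$ removes the middle term. Integrating over the sample and applying Tonelli's theorem gives (5).

If $\Delta_N(\delta;P)\le-g$, then $g\le-2\mathbb E_P[\zeta\cdot U]$. For $|t|\le N^{-1/2}$, we have $1/\mathcal L\le Ce^{|\zeta|}$. Since the payoffs are bounded, $\zeta$ is sub-Gaussian uniformly in $N$. Cauchy–Schwarz gives
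$$g^2/4\le\mathbb E_P[|\zeta|^2/\mathcal L]\ \mathbb E_{P_\vartheta}|U|^2\le C\,\mathbb E_{P_\vartheta}|U|^2,$$
where $C$ depends only on $P$. On $|t|\le1$, the tilted covariances and their inverses are bounded. The tilts with $|t|\le N^{-1/2}$ therefore contribute at least $cg^2N^{-J/2}$ to the right side of (5). Dividing by $\operatorname{vol}K_P$ gives (6). ∎

*Proof of Corollary 1.* Let $\nu$ have density proportional to $\prod_i(1-y_i^2)^k$ on $[-1,1]^J$. We first show that all its tilts are uniformly close to Gaussian when $k$ is large.

Each tilt has independent coordinates with densities proportional to $e^{-\psi}$, where $\psi(y)=-k\log(1-y^2)-ty$. This function is convex and satisfies
$$|\psi'''|\le2k^{-1/2}(\psi'')^{3/2}.$$
The inequality is invariant under affine changes of $y$. Normalize at the mode so that $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. Then
$$|\psi''(y)^{-1/2}-1|\le|y|/\sqrt k.$$
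Since $\psi''$ diverges at the endpoints of its domain, that domain contains $(-\sqrt k,\sqrt k)$. Thus $\psi\to y^2/2$ locally uniformly, and uniformly in $t$. Convexity controls the tails. The normalized tilts therefore converge to the standard Gaussian in total variation, in all moments and in all exponential moments, uniformly in $t$.

(a) For large $k$, every tilt of every dilation of $\nu$ belongs to the stated class. By (5), $\delta=\hat\theta$ almost everywhere on samples from each dilated cube. These cubes exhaust $\mathbb R^J$.

(b) Take $k$ large, so that in particular $\sup_\vartheta\gamma_4(\nu_\vartheta)<\Gamma$. Given a sample $y_1,\dots,y_N$, dilate $\nu$ so that these points are interior. Let $P$ mix $\nu$ with their empirical law, giving the latter weight $s>0$.

Jensen's inequality on a small ball around $y_n$ gives $e^{t\cdot y_n}\le C\int e^{t\cdot y}d\nu$ for all $t$. Apply this to the exponentials that make up $e^{t\cdot y}\sum_i\cosh x_i$, where $x$ denotes the normalized coordinates of the tilt of $\nu$. It shows that the atoms change the tilted moments of $x$ of order at most four by $O(s)$, uniformly in $t$.

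For small $s$, all tilts of $P$ therefore lie in $\mathcal P_\Gamma$. The given sample has positive probability, so (5) forces $\delta=\hat\theta$ there.

(c) Under $P_\vartheta$ with $\vartheta\ne\tilde\theta$, the law of large numbers gives
$$N^2\|\hat\theta_{\rm NISE}-\hat\theta\|_{P_\vartheta}^2\to\frac{(J-2)^2}{\|\vartheta-\tilde\theta\|_{P_\vartheta}^2}$$
almost surely. Multiply (5) by $N$ and apply Fatou's lemma. ∎

### B.3 Proof of Theorem 2

*Part (a).* For each integer $L\ge J$, choose $\varepsilon\le\min(1/360,1/L)$ so that $C_L\varepsilon\le1/L$ in (15). Then choose $\ell\ge L$ and $R\ge L$ as in Lemma 3, with $R$ so large that (18) gives $|H^{\rm out}|\le1/L$.

The weight $(1+q^L)^{-1/L}$ lies within a factor $2^{1/L}$ of $\min(1,1/q)$. Also $|h_\kappa(z)|\le\min\{\sqrt{J-2},(J-2)/|z|\}$ and $|H^{\rm res}|\le3\varepsilon$. Hence, for $N\ge R^2$,
$$\sup_z|H(z,P)-h_{\kappa_P}(z)|\le C_J/L,$$
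where $C_J$ depends only on $J$.

By Lemma 4, there are strictly increasing integers $N_L\ge R^2$ such that, for all $N\ge N_L$, all $P\in\mathcal P_L$ and all predictions,
$$\Delta_N\le(\eta+1/L)N^{-J/2},\qquad \mathbb E|U-H(z,P)|^2\le1/L.$$
Use the $L$th set of parameters when $N_L\le N<N_{L+1}$, and use MC before the first threshold. This proves (7).

By Lemma 1(d), $\kappa_P\to\kappa^*(P)$ along this sequence. The map $\kappa\mapsto h_\kappa$ is continuous on $[0,\infty)$ in the supremum norm. This proves (8).

*Part (b).* Pass to a subsequence along which the left side of (9) is a finite limit, since otherwise there is nothing to prove. The risks are then uniformly bounded. By the triangle inequality, so is $\mathbb E_{P_\vartheta}\|U\|_{P_\vartheta}^2$. Define the cross term
$$\Psi_N(\vartheta)=2\sqrt N\,\mathbb E_{P_\vartheta}\big[(\hat\theta-\vartheta)^\top\Sigma_{P_\vartheta}^{-1}U\big].$$
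It is uniformly bounded and is at most $\Delta_N(\delta_N;P_\vartheta)$. By (5), $\int_{K_P}\Psi_N=0$ and $\sup_\vartheta\Delta_N\ge0$. Since $\operatorname{vol}K_P=V(P)$, for fixed $a>0$ and large $N$ we obtain
$$-\int_{|v|\le a}\Psi_N(v/\sqrt N)\,dv=N^{J/2}\int_{K_P\cap\{|\vartheta|>a/\sqrt N\}}\Psi_N(\vartheta)\,d\vartheta\le V(P)\,N^{J/2}\sup_\vartheta\Delta_N. \tag{22}$$

Fix $v$ and put $\vartheta=v/\sqrt N$. The likelihood ratio $\mathcal L(\vartheta)$ is bounded in $L^2(P^{\otimes N})$. So $U-h(\sqrt N\hat\theta)\to0$ in probability under $P_\vartheta$ as well. Under $P_\vartheta$, the vector $U$ is bounded in $L^2$. The vector $\sqrt N(\hat\theta-\vartheta)$ is bounded in $L^4$ and converges in law to a standard normal $Z$. Uniform integrability and Stein's identity give
$$\Psi_N(v/\sqrt N)\to2\,\mathbb E[Z\cdot h(v+Z)]=2\,\mathbb E\operatorname{div}h(v+Z).$$
Apply bounded convergence in (22). Then let $a\to\infty$ and use monotone convergence. This proves (9).

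*The equivalence.* The tilts of a regular law lie in a single class $\mathcal P_\Gamma$. So (7), (9) and (2) force $\kappa\ge\kappa^*(P)$. Conversely, if $\kappa\ge\kappa^*(P)$, apply part (a) with the budget $\eta\,\kappa^*(P)/\kappa\le\eta$. ∎
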